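\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\E{\mathbb{E}}
\def\hP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\e{\varepsilon}
\def\oW{\overline{W}}

\begin{document}

\title{\textbf{Equilibrium Limit Order Book\\ with a Strategic Large Investor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine jointly the prices in a limit order book and the execution strategy of a large buyer, when the sellers are competitive, pay a waiting cost, and foresee her purchases. The horizon is infinite and the buyer has a convex cost of delay. The remaining order flow is a Brownian motion with drift minus a compound Poisson process, with negative mean.

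If the order size is public, there is at most one equilibrium in barrier strategies. It is given by a scalar differential equation, in which the order flow enters only through the initial value. We prove that this equilibrium exists if the order is below a certain capacity and a monotonicity condition holds; the condition is automatic when the Brownian drift is non-positive. It is then also the limit of the unique subgame perfect equilibrium of a game with small non-cancellable orders. If the size is private, with a known bound below the capacity, and the initial book is thin enough, we construct a separating equilibrium whose price depends on the depth alone, as in the model of Ma, Wang and Zhang. Finally, for a public order and in the limit of a small linear delay cost, the price impact is logarithmic in the order size. It exceeds the impact of price-taking buyers, by a factor that tends to two for large orders.
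\end{abstract}

\noindent{\bf Keywords:} Limit order book, optimal execution, rational expectations, subgame perfect equilibrium, singular control, scale function, price impact.

\noindent{\it 2020 Mathematics subject classification:} 91G15, 91A15, 93E20, 60G51.

\section{Introduction}

The cost of buying a large block of shares is set by those who sell it. In most of the literature on optimal execution these sellers do not appear. The limit order book (LOB) is assigned a shape and a speed of recovery, and the investor optimizes against them (see, e.g., \cite{AFS,OW,PSS}). In the equilibrium models \cite{FKK,GN,Rosu} the quotes are chosen by the traders, but every trader is small.

Ma, Wang and Zhang \cite{MWZ} brought the two views together. Following Ro\c su \cite{Rosu}, they give all resting sellers a common expected utility $U(X,Q)$, where $X$ is the fundamental price and $Q$ is the depth of the book. From $U$ they derive the shape of the book and the control problem of a large buyer. The function $U$ is an input of their model, and they single out its determination as a problem of its own. Ma and Noh \cite{MN} later obtained $U$ from a mean-field game among the sellers, with no large buyer. But the utility of a seller depends on how long he expects to wait, and this depends on what the large buyer is going to do. A closed model must therefore produce two objects at once:

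(i) prices that leave the sellers indifferent, given the strategy of the investor;

(ii) a strategy that is optimal for the investor in every state, given these prices.

Large orders and endogenous liquidity have been studied in auction and dealer markets \cite{BEM,CMZ,DU,Vay}, and numerically in a simulated book \cite{CDW}. We know of no solution of (i)--(ii) for a book formed by waiting sellers. It is a fixed point problem for a singular control, in which the price function depends on the whole free boundary.

Our first objective is to solve this problem when the unfilled quantity $k$ of the investor is public. As in \cite{MWZ}, the book has one side and the other order flow is exogenous. Unlike \cite{MWZ}, we replace the deadline by a convex running cost $c(k)$, and our flow has a Brownian part and no upward jumps. The sizes of the market orders may have any law with finite mean, as long as the flow drains the book on average. Let $r$ be the waiting cost of the sellers, $W$ the scale function of the flow, and $\Phi$ the growth rate of $W$. We shall see that the investor buys when the depth reaches a level $h(k)$, where
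\begin{equation}\label{intro}
s'=r-s\,\frac{r+c'}{s-c},\qquad s(0)=\frac r\Phi,\qquad \frac{W'(h)}{W(h)}=\frac{r+c'}{s-c}.
\end{equation}
The utility of the sellers, the shape of the book and the execution cost are all explicit in terms of $s$ and $W$. The solution exists up to a finite size $\bar k$, which we call the capacity of the book.

No other barrier can be an equilibrium (Proposition \ref{unique}). For an order of size $K<\bar k$ that satisfies a monotonicity condition (H3), this barrier is optimal against all adapted deviations (Theorem \ref{main}). The condition holds whenever $\beta K<\sigma^2$, where $\beta$ and $\sigma$ are the drift and volatility of the Brownian part. Under the same condition the equilibrium is selected by a game in which no barrier form is assumed. There the investor posts small orders one after another, and cannot cancel an order before it is filled. This game has a unique subgame perfect equilibrium, which converges to (\ref{intro}) as the lot size tends to zero (Theorem \ref{game}).

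Our second objective is to treat an order whose size is private, with a known bound below $\bar k$. We construct an equilibrium in which the sellers infer $k$ from the depth at which the investor buys (Theorem \ref{private}). Their inference is correct along the equilibrium path if the book starts below the barrier. The price she faces then depends on the depth alone. This gives an equilibrium foundation for the form $U(X,Q)$ postulated in \cite{MWZ}.

Finally we compare the investor with a crowd of price-taking buyers. In a durable good monopoly, the freedom to revise prices drives the outcome to the competitive one \cite{Coase,GSW}. Here it does not. With a public order and a linear cost of delay, the investor buys from a thinner book than the price takers do. In the limit of a small delay cost her price impact grows like $\log K$, with twice their slope (Theorem \ref{impact}). A logarithmic dependence on size has been reported empirically in \cite{ZTFL}. That a lack of commitment can raise prices, or turn market power into a disadvantage, is known for storable goods and exhaustible resources \cite{DHL,MaNe}. Our use of scale functions for barrier strategies comes from the dividend problem \cite{APP}.

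The paper proceeds as follows. The model is set up in \S\ref{s2}, and the sellers' side is solved in \S\ref{s3}. In \S\ref{s4} we define the equilibrium and derive (\ref{intro}), and in \S\ref{s5} we verify it. The game with finitely many orders is studied in \S\ref{s6}, private order sizes in \S\ref{s7}, and the price impact in \S\ref{s8}.

\section{Preliminaries}\label{s2}

We work on a filtered probability space satisfying the usual conditions. It carries a Brownian motion $B$ and an independent compound Poisson process, both relative to the filtration. The latter has counting process $N$, intensity $\lambda\ge0$, and jump sizes $\Lambda_i>0$ with law $\nu$. All agents are risk neutral and the interest rate is zero.

\medskip\noindent{\bf 1. Fundamental Price.} The fundamental price $X$ is a continuous martingale with bounded volatility. Trades will occur at stopping times of finite mean, so $X$ contributes the constant $X_0$ per share to every expected payment. We therefore quote all prices as offsets from $X$. An offset may be negative.

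\medskip\noindent{\bf 2. The Limit Order Book.} The net flow of the other traders into the sell side of the book is
\[
Y_t=\beta t+\sigma B_t-\sum_{i=1}^{N_t}\Lambda_i .
\]
The continuous part is the balance of small sell and buy orders, and the $\Lambda_i$ are block market orders. We assume:

\begin{description}
\item[(H1)] $\sigma>0$, $\E\Lambda_1<\infty$, and $\mu:=\lambda\E\Lambda_1-\beta>0$.
\end{description}

A seller pays $r>0$ per share and per unit of time until he is executed. He may change his quote freely, but does not leave without selling. As in \cite{Rosu}, a competitive fringe supplies any quantity at the price $A$, and serves the demand that the book cannot meet.

\medskip\noindent{\bf 3. The Inventory Process.} Fix $K>0$. The investor has to buy $k\le K$ shares. A strategy is an adapted, right continuous, non-decreasing process $\pi\le k$ with $\pi_{0-}=0$. The unfilled quantity is $K_t:=k-\pi_t$, and $\pi$ is {\it admissible} if $\E\int_0^\infty K_t\,dt<\infty$. Delay costs her $c(K_t)$ per unit of time, where:

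\begin{description}
\item[(H2)] $c\in C^2[0,\infty)$ is convex, $c(0)=0$, and $c'(0)>0$.
\end{description}

Both assumptions are in force throughout. Given the initial depth $q\ge0$, the depth of the book is
\[
Q_t=q+Y_t-\pi_t+\sup_{t'\le t}\,(\pi_{t'}-q-Y_{t'})^+ ,
\]
and $\tau_0:=\inf\{t\ge0:Q_t=0\}$. A purchase lowers $q$ and $k$ by the same amount. We therefore write $\cD:=\partial_q+\partial_k$ and $\hat f(z,k):=f(z+k,k)$, so that $\hat f_k=\widehat{\cD f}$. The generator of $Y$, which always acts on the first variable, is
\[
\cL f(q):=\frac{\sigma^2}2f''(q)+\beta f'(q)+\lambda\int[f(q-x)-f(q)]\,\nu(dx).
\]

\noindent{\bf 4. The Scale Function.} Let $\psi(\xi):=\log\E e^{\xi Y_1}$, and let $\Phi$ be its positive root. The scale function $W$ is continuous, vanishes on $(-\infty,0]$, and has Laplace transform $1/\psi(\xi)$ for $\xi>\Phi$. We put
\[
\oW(q):=\int_{-\infty}^qW(x)\,dx,\qquad \theta(q):=\frac{W'(q)}{W(q)}\quad(q>0).
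\]
The following facts are standard when $\sigma>0$ (see \cite{KKR}). The function $W$ is $C^2$ on $(0,\infty)$, with $W'>0$ and $W'(0+)=2/\sigma^2$. The function $\theta$ is non-increasing, and $e^{-\Phi q}W(q)$ has a finite positive limit at infinity. Also $\cL W=0$ and $\cL\oW=1$ on $(0,\infty)$. Derivatives of $W$ at $0$ are taken from the right.

\begin{lem}\label{scale}
{\rm(i)} $W\in C^2[0,\infty)$, and $\theta$ maps $(0,\infty)$ onto $(\Phi,\infty)$. The function $1/\theta$ is $C^1$ on $[0,\infty)$, with a strictly positive derivative.

{\rm(ii)} Let $\pi=0$ and $0\le q\le\eta$ with $\eta>0$, and let $T_\eta$ be the first time that $Q=\eta$. Then
\begin{gather*}
\E T_\eta=\oW(\eta)-\oW(q),\qquad \hP(T_\eta<\tau_0)=\frac{W(q)}{W(\eta)},\\
\E[T_\eta\wedge\tau_0]=\oW(\eta)\frac{W(q)}{W(\eta)}-\oW(q).
\end{gather*}

{\rm(iii)} For $\pi=0$ we have $\E\tau_0=T(q):=W(q)/\Phi-\oW(q)$. The function $T$ is non-decreasing and Lipschitz, and $T(q+x)-T(q)\to x/\mu$ as $q\to\infty$.
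\end{lem}

\begin{proof}
(i) The equation $\cL W=0$ shows that $W''$ extends continuously to $0$. It can be written as
\begin{equation}\label{ric}
\frac{\sigma^2}2(\theta'+\theta^2)+\beta\theta=\lambda\int\Big[1-\frac{W(q-x)}{W(q)}\Big]\nu(dx).
\end{equation}
The right side is non-increasing, because $\theta$ is. Hence $d\theta'+(2\theta+2\beta/\sigma^2)\theta'\,dq\le0$ as measures, which means that $e^{2\beta q/\sigma^2}W^2\theta'$ is non-increasing. Its value at $0$ is $-W'(0)^2<0$. Thus $(1/\theta)'=-W^2\theta'/(W')^2>0$. Clearly $\theta(0+)=\infty$ and $\theta(\infty)=\Phi$.

(ii) Apply optional stopping to $\oW(Q_t)-t$ and to $W(Q_{t\wedge\tau_0})$. The reflection does not contribute, since $\oW'=0$ on $(-\infty,0]$.

(iii) Let $\eta\to\infty$ in (ii). By the strong Markov property $T$ is non-decreasing and subadditive, so $0\le T'\le T'(0)$. The Laplace--Stieltjes transform of $\Phi T$ is $(\xi-\Phi)/\psi(\xi)$. Thus $\Phi T$ is the renewal function of the descending ladder height process, a subordinator with positive drift and mean $\mu/\Phi$. The limit follows from the renewal theorem \cite[Chapters I and VII]{Ber}.
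\end{proof}

\section{Equilibrium Utility and the Shape of the Book}\label{s3}

We use the principle of \cite{MWZ,Rosu} that competition gives all resting sellers the same expected utility. The seller at the back of the book asks $A$, and is executed when the book next becomes empty. The common utility is therefore
\begin{equation}\label{util}
U_t=A-r\,\E\big[\inf\{t'\ge t:Q_{t'}=0\}-t\,\big|\,\cF_t\big].
\end{equation}
A small buy order is served at this price. Without the investor, the utility is $U_0(q):=A-rT(q)$. With her, it depends on her strategy.

\begin{defn}
A {\it barrier} is a continuous function $h:[0,K]\to(0,\infty)$ such that $b(k):=h(k)-k$ is strictly decreasing. Let $\kappa$ be the inverse of $b$, extended to $\R$ by the constants $K$ and $0$. The {\it barrier strategy} is given by
\[
K_t=k\wedge\kappa\Big(\sup_{t'\le t}Z_{t'}\Big),\qquad Z_t:=Q_t-K_t,\qquad Z_0=q-k.
\]
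\end{defn}

The investor first buys the block $\alpha=\alpha(q,k):=(k-\kappa(q-k))^+$, which is zero if $q\le h(k)$. After that she buys continuously, and just enough to keep $Q_t\le h(K_t)$ until the order is complete. The process is constructed path by path, by alternating periods without reflection and periods without purchases. These periods do not accumulate, since $\min h>0$. The completion time $\zeta$ has finite mean, since any rise of $Y$ by $h(0)+K$ completes the order.

\begin{lem}\label{lemU}
Let $h$ be a barrier, and define $s$ and $u$ by
\begin{equation}\label{s}
s'=r-s\,\theta(h),\quad s(0)=r/\Phi,\qquad u(q,k):=A+r\oW(q)-s(k)W(q).
\end{equation}
Under the barrier strategy, the utility {\rm(\ref{util})} in the state $(q,k)$ is
\begin{equation}\label{U}
U^h(q,k)=u(q-\alpha,k-\alpha).
\end{equation}
\end{lem}

\begin{proof}
Note that $u(\cdot,0)=U_0$. The initial block takes no time, so we may assume $q\le h(k)$. We have $\cL u=r$ for $q>0$, and $u=A$ for $q\le0$. Moreover $\cD u=W(r-s\theta-s')$ vanishes on the barrier. By It\^o's formula, $u(Q_t,K_t)-rt$ is a martingale up to $\tau_0\wedge\zeta$, and $u$ is bounded until then. At that time $u$ equals either $A$ or $U_0(Q_\zeta)$. Optional stopping gives the result.
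\end{proof}

We now check that this utility is supported by an actual book. Suppose that $U^h$ is non-increasing in $q$, as it will be in equilibrium. Let the share with $x\in[0,q]$ shares ahead of it be offered at
\begin{equation}\label{shape}
p(x;q,k):=\E\big[U^h(q-\Lambda_1,k)\,\big|\,\Lambda_1>x\big],
\end{equation}
with $p:=A$ if $\hP(\Lambda_1>x)=0$. This is the tail expectation rule of \cite{Glo,Rosu}. The function $p$ is non-decreasing in $x$, and its inverse is the cumulative shape of the book. By Fubini's theorem, the pricing identity of \cite{MWZ} holds on average over the block size.

\begin{prop}
Consider a seller of negligible size who faces the book {\rm(\ref{shape})}. He may change his quote predictably, and he may sell at the price $U^h(Q_t,K_t)$ at any stopping time; he is executed at $\tau_0$ at the latest. His expected revenue net of waiting cost is at most $U^h(q,k)$. Equality holds if he always quotes the price {\rm(\ref{shape})} of his position.
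\end{prop}

\begin{proof}
Let $x_t$ be the volume ahead of him, and $\rho\le\tau_0$ his execution time. His quote is at most $p(x_t)$, and a block executes him exactly when its size exceeds $x_t$. Up to $\tau_0$, the process $M_t:=U^h(Q_t,K_t)-rt$ equals $A-r\E[\tau_0|\cF_t]$. Hence $\E M_\rho=U^h(q,k)$. His payoff differs from $M_\rho$ only if he is executed by a block, say of size $\Lambda$. The difference is then at most $p(x_\rho)-U^h(Q_{\rho-}-\Lambda,K_\rho)$, with equality if he quotes $p(x_\rho)$. By the compensation formula and (\ref{shape}), this term has mean zero.
\end{proof}

\section{The Equilibrium Execution Problem}\label{s4}

A {\it price function} is a continuous $P:\R\times[0,K]\to(-\infty,A]$ that is uniformly Lipschitz in $q$ and equals $A$ for $q\le0$. Each $U^h$ is one, since $U^h_q=u_q(q-\alpha,k-\alpha)$ for $q>0$. The cost of an admissible strategy is
\begin{align*}
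J^P(q,k;\pi):=\E\Big\{&\int_0^\infty c(K_t)\,dt+\int_0^\infty P(Q_t,K_t)\,d\pi^c_t\\
&+\sum_{t\ge0}\int_0^{\Delta\pi_t}P(Q_{t-}+\Delta Y_t-x,K_{t-}-x)\,dx\Big\},
\end{align*}
where $\pi^c$ is the continuous part of $\pi$ and $Q_{0-}=q$. As in the functional $J^1$ of \cite{MWZ}, a block may be split at no cost.

\begin{defn}
A barrier $h$ is an {\it equilibrium} if, from every state $(q,k)$, its strategy minimizes $J^{U^h}$ over all admissible strategies.
\end{defn}

Thus the investor takes into account that her purchases move the state, and with it the expectations of the sellers. She cannot commit to her future behavior.

\begin{lem}\label{lemV}
Let $h$ be a barrier, and define $a$ and $v$ by
\begin{equation}\label{a}
\begin{gathered}
a'=A+(r+c')\oW(h)-(s-c)W(h),\qquad a(0)=0,\\
v(q,k):=a(k)-c(k)\oW(q).
\end{gathered}
\end{equation}
If $P=u$ on the barrier and $q\le h(k)$, the barrier strategy costs $v(q,k)$. In particular, for $P=U^h$ and any $q\ge0$ it costs
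\begin{equation}\label{V}
V^h(q,k):=v(q-\alpha,k-\alpha)+\alpha\,U^h(q,k).
\end{equation}
\end{lem}

\begin{proof}
We have $\cL v+c=0$ for $q>0$, $v_q=0$ for $q\le0$, and $v(\cdot,0)=0$. By the choice of $a$, the derivative $\cD v=a'-c'\oW-cW$ equals $u$ on the barrier. Now apply It\^o's formula up to $\zeta$. For (\ref{V}), note that $U^h$ is constant along the initial block.
\end{proof}

We next introduce the candidate. Let $s^*$ and $h^*$ be given by (\ref{intro}). The function $y:=s^*-c$ solves
\begin{equation}\label{y}
y'=-2c'-\frac{c\,(r+c')}{y},\qquad y(0)=\frac r\Phi .
\end{equation}
Since $y'\le-2c'(0)$, it decreases to $0$ at a finite point $\bar k$, the {\it capacity}. On $[0,\bar k)$ the ratio $(r+c')/y$ exceeds $\Phi$ and has a positive derivative. By Lemma \ref{scale}, the function $h^*=\theta^{-1}((r+c')/y)$ is then $C^1$, with $(h^*)'<0$ and $h^*(\bar k-)=0$.

So $h^*$ is a barrier if $K<\bar k$, and $s^*$ is the corresponding solution of (\ref{s}). We write $a^*$, $U^*$ and $V^*$ for the functions (\ref{a}), (\ref{U}) and (\ref{V}) of this barrier. Since $\theta$ is decreasing,
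\begin{equation}\label{min}
(a^*)'(k)=A+\min_{q}\big\{(r+c'(k))\oW(q)-y(k)W(q)\big\}.
\end{equation}
In particular, $\bar k$ is the size at which the marginal cost reaches the price of the fringe.

\begin{prop}\label{unique}
If a barrier $h$ is an equilibrium, then $K<\bar k$ and $h=h^*$.
\end{prop}

\begin{proof}
Put $w:=u-\cD v=A-a'+(r+c')\oW-(s-c)W$, which vanishes on the barrier. Fix $k\in(0,K]$. We shall show that $w_q(h(k),k)=0$.

If $0<q<h(k)$, buying a small block and then following the barrier cannot lower the cost. Hence $w(q,k)\ge0$, and so $w_q(h(k),k)\le0$.

Next, starting from $(0,k)$, the investor may wait until the depth is $q>h(k)$ and then follow the barrier. By Lemma \ref{scale} this costs $c(k)\oW(q)+V^h(q,k)$, which must be at least $a(k)$. That is,
\begin{equation}\label{wait}
V^h\ge v .
\end{equation}
For $b(k)<z<b(0)$ and $\kappa=\kappa(z)$, formula (\ref{V}) gives
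\[
\hat V^h(z,k)-\hat v(z,k)=\int_\kappa^k\big[\hat w(z,t)+\hat u(z,\kappa)-\hat u(z,t)\big]dt .
\]
The function $\hat u_k$ vanishes on the barrier, and is Lipschitz in $z$ near it. Therefore $|\hat u(z,\kappa)-\hat u(z,t)|\le C(k-\kappa)(z-b(t))$.

Suppose that $w_q(h(k),k)<0$, and let $z\downarrow b(k)$, so that $\kappa\uparrow k$. Then $\hat w(z,t)\le-\delta(z-b(t))$ on $[\kappa,k]$ for some fixed $\delta>0$. The integral is eventually negative, which contradicts (\ref{wait}).

Thus $(r+c')W(h)=(s-c)W'(h)$ on $[0,K]$. It follows that $s>c$, and (\ref{s}) becomes (\ref{intro}).
\end{proof}

\section{The HJB Equation}\label{s5}

In this section we show that $V^*$ solves $\min\{\cL V+c,\ U^*-\cD V\}=0$. We begin with a verification lemma.

\begin{lem}\label{verif}
Let $P$ be a price function. Let $V\in C^1(\R\times[0,K])$ satisfy $V(\cdot,0)=0$, and let $V_q$ be bounded, locally Lipschitz in $q$, and zero for $q\le0$. Suppose that $\cD V\le P$, and that for each $k$ we have $\cL V+c(k)\ge0$ for almost all $q>0$. Then $V\le J^P(\cdot\,;\pi)$ for every admissible $\pi$.
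\end{lem}

\begin{proof}
The inequality $\cL V+c\ge0$ is trivial for $q<0$. Convolve $V$ in $q$ with a smooth probability density supported in $[0,\delta]$. The result $V^\delta$ is still constant in $q$ for $q\le0$, so the reflection does not affect $V^\delta(Q_t,K_t)$. It satisfies $\cL V^\delta+c\ge0$ everywhere, and $\cD V^\delta\le P+C\delta$.

Apply It\^o's formula on $[0,t]$. The martingale terms have mean zero, because $V^\delta_q$ is bounded. Letting $\delta\to0$, we find that $V(q,k)$ is at most the expected cost on $[0,t]$ plus $\E V(Q_t,K_t)$. Since $\cD V\le A$, we have $\E V(Q_t,K_t)\le A\,\E K_t$, which tends to $0$. Since $P\le A$, monotone convergence completes the proof.
\end{proof}

The next lemma concerns the last share of the order. The function $F_0:=U_0+c'(0)\oW$ has derivative $W\,[r+c'(0)-r\theta/\Phi]$. So it decreases on $(0,h^*(0))$ and increases afterwards. Put
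\[
w_0(q):=\big[F_0(q)-F_0(h^*(0))\big]{\bf1}_{\{q\le h^*(0)\}},\qquad \phi_0:=U_0-w_0 .
\]

\begin{lem}\label{last}
The function $\cL\phi_0+c'(0)$ is zero on $(0,h^*(0))$ and non-negative on $(h^*(0),\infty)$.
\end{lem}

\begin{proof}
On $(-\infty,h^*(0)]$ the function $\phi_0+c'(0)\oW$ is constant, which gives the first claim. Hence $\cL w_0=r+c'(0)$ on $(0,h^*(0))$. The function $w_0$ is non-negative and non-increasing, and $w_0=w_0'=0$ at $h^*(0)$. For $q>h^*(0)$ we therefore have
\begin{align*}
\cL\phi_0(q)+c'(0)&=r+c'(0)-\lambda\int w_0(q-x)\,\nu(dx)\\
&\ge r+c'(0)-\lambda\int w_0(h^*(0)-x)\,\nu(dx)=\frac{\sigma^2}2w_0''(h^*(0)-)\ge0.\qedhere
\end{align*}
\end{proof}

Now define $\Psi(q,k):=c''(k)\oW(q)+2c'(k)W(q)+c(k)W'(q)$, which is $\cD^2(c\oW)$. We shall use the following assumption.

\begin{description}
\item[(H3)] $K<\bar k$. For each $k\in[0,K]$, we have $\Psi_q(q,k)>0$ for $q\ge h^*(k)$, and $\Psi(q,k)\le\Psi(h^*(k),k)$ for $q\le h^*(k)$.
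\end{description}

\begin{rem}\label{suff}
(H3) holds if $K<\bar k$ and $\beta K<\sigma^2$, whatever the law $\nu$. Indeed, $\cL W=0$ gives $\sigma^2W''\ge-2\beta W'$, and convexity gives $c(k)\le kc'(k)$. Hence, for all $q\ge0$,
\[
\Psi_q=c''W+2c'W'+cW''\ge2c'W'\,(1-\beta^+k/\sigma^2)>0 .
\]
\end{rem}

\begin{thm}\label{main}
Assume {\rm(H1)--(H3)}. Then $h^*$ is an equilibrium, and it is the only barrier that is one. The utility of the sellers is $U^*$, which is non-increasing in $q$, and the execution cost is $V^*$.
\end{thm}

\begin{proof}
By Lemma \ref{lemV} and Proposition \ref{unique}, it is enough to check the hypotheses of Lemma \ref{verif}, together with the monotonicity of $U^*$. We drop the asterisks.

{\it Step 1.} Below the barrier, $\cD V=\cD v\le u=U$ by (\ref{min}). Above it, $\cD V=U$. The two expressions agree on the barrier. Differentiating (\ref{min}) and using (\ref{y}), we get
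\[
a''=c''\oW(h)+\big(2c'+c\,\theta(h)\big)W(h)=\Psi(h(k),k).
\]
Thus, for $q\ne0$,
\begin{equation}\label{D2}
\cD^2v(q,k)=\Psi(h(k),k)-\Psi(q,k).
\end{equation}
This is non-negative below the barrier by (H3), while $\cD^2V=0$ above it. Hence $\hat V(z,\cdot)$ is convex for every $z$.

{\it Step 2.} For $z\ge b(K)$ write $\kappa=\kappa(z)$ and $\Pi(z):=\hat u(z,\kappa)$. Then $\hat V(z,k)=\hat v(z,\kappa)+(k-\kappa)\Pi(z)$ for $k\ge\kappa$. If $z<b(0)$, we have $\Pi=\hat v_k(z,\kappa)$, and $\hat v_{kk}(z,\kappa)=0$ by (\ref{D2}). It follows that
\begin{equation}\label{Pi}
\begin{gathered}
\Pi'=\hat v_{kz}(z,\kappa)=-c'(\kappa)W(h(\kappa))-c(\kappa)W'(h(\kappa)),\\
\Pi''=\hat v_{kzz}(z,\kappa)-\Psi_q(h(\kappa),\kappa)\,\kappa'(z).
\end{gathered}
\end{equation}
If $z\ge b(0)$, then $\kappa=0$ and $\Pi=U_0$. The derivative $\Pi'$ is continuous at $b(0)$, because $F_0'(h(0))=0$. In both cases, for $k>\kappa$ and $z\ne b(0)$,
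\begin{equation}\label{Vz}
\hat V_z=\hat v_z(z,\kappa)+(k-\kappa)\Pi',\qquad \hat V_{zz}=\hat v_{zz}(z,\kappa)+(k-\kappa)\Pi'' .
\end{equation}
So $V$ has the regularity required in Lemma \ref{verif}. Also $\Pi'\le0$, and $u_q=W(r-s\theta)\le Ws'<0$ for $0<q\le h(k)$. Thus $U$ is non-increasing in $q$.

{\it Step 3.} For $0<q<h(k)$ we have $\cL V+c=0$. Fix $z>b(K)$ with $z\ne b(0)$. For $k\in[\kappa,K]$ let
\[
m(k):=\Big[\frac{\sigma^2}2\hat V_{zz}+\beta\hat V_z-\lambda\hat V\Big](z,k)+\lambda\int\hat V(z-x,k)\,\nu(dx)+c(k).
\]
We must show that $m\ge0$. The first term is affine in $k$ by (\ref{Vz}), and the other two are convex by Step 1 and (H2). So $m$ is convex. Moreover $m(\kappa)=\cL\hat v(z,\kappa)+c(\kappa)=0$. It remains to check that $m'(\kappa+)\ge0$.

If $z<b(0)$, then $\hat V_k(z-x,\kappa)=\hat v_k(z-x,\kappa)$ for $x>0$. Since $\cL\hat v_k+c'=0$, formula (\ref{Pi}) gives
\[
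m'(\kappa+)=-\frac{\sigma^2}2\,\Psi_q(h(\kappa),\kappa)\,\kappa'(z)>0 .
\]
If $z>b(0)$, we use $\hat V_k(\cdot,0)=\phi_0$. Then $m'(0+)=\cL\phi_0(z)+c'(0)$, which is non-negative by Lemma \ref{last}.
\end{proof}

\begin{rem}
(i) In \cite{MWZ} the investor gains by splitting a block into a rapid sequence of small orders. In equilibrium the sellers foresee the whole initial block, and charge its final price from the first share on. Since $\cD U^*\le0$, the theorem remains true if every block is charged at the post-trade utility, as in the functional $J$ of \cite{MWZ}.

(ii) Some condition like (H3) is needed. Suppose that $\Psi_q(h^*(k),k)<0$ for some $k\le K$. By (\ref{D2}), $V^*<v$ just above the barrier, against (\ref{wait}). So no barrier is an equilibrium. For $c(k)=\gamma k$ we have $\Psi_q(0,k)=4\gamma(\sigma^2-\beta k)/\sigma^4$. In this case a barrier equilibrium exists for every $K<\bar k$ if and only if $\beta\bar k\le\sigma^2$.
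\end{rem}

\section{The Game with Finitely Many Orders}\label{s6}

We now derive the equilibrium without assuming its form. Let $\e=K/n$, $k_j:=j\e$ and $c_j:=c(k_j)$. The investor buys $n$ lots of size $\e$, one after another.

When the depth is $q$, she publicly posts an order for one lot by naming a depth $\eta\ge q\vee\e$. The order is filled when $Q$ first equals $\eta$. Thus $\eta=q$ is a market order, and $\eta>q$ plays the role of a limit order. It cannot be cancelled, but nothing binds her later orders. As in \cite{MWZ}, the price per share is the utility of the sellers just after the fill. She then posts the next order.

A {\it subgame perfect equilibrium} consists of a strategy and a system of fill prices, both of which may depend on the whole history. After every history the strategy must be optimal given the prices, and each fill price must be the utility (\ref{util}) that the strategy generates from then on.

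In this section we assume either (H3), or $\beta\le0$ with $K$ arbitrary. If $K\ge\bar k$, we put $h^*:=0$ and $s^*:=c$ on $[\bar k,K]$, and keep the formulas for $a^*$, $U^*$ and $V^*$. Let $H:=h^*(0)+1$, and for $x\ge0$ define
\begin{align*}
\chi_j(x)&:=\frac{c_{j+1}W(x+\e)-c_jW(x)+\e rW(x)}{\e W'(x)}\\
&=\Big(r+\frac{c_{j+1}-c_j}\e\Big)\frac1{\theta(x)}+c_{j+1}\int_0^1\frac{W'(x+\e t)}{W'(x)}\,dt .
\end{align*}
Since $W\in C^2[0,\infty)$, the derivative of the last integral tends to zero uniformly on $[0,H]$. By Lemma \ref{scale}(i), for small $\e$ every $\chi_j$ with $j<n$ is strictly increasing on $[0,H]$. On that interval,
\begin{equation}\label{chi}
\chi_j=(r+c'(k_j))/\theta+c_j+O(\e).
\end{equation}
Starting from $s_0:=r/\Phi$, $a_0:=0$ and $h_0:=\infty$, define
\begin{equation}\label{rec}
\begin{aligned}
x_{j+1}&:=\inf\{x\ge0:\chi_j(x)\ge s_j\},\qquad h_{j+1}:=x_{j+1}+\e,\\
s_{j+1}W(h_{j+1})&:=s_jW(x_{j+1})+r\big[\oW(h_{j+1})-\oW(x_{j+1})\big],\\
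a_{j+1}&:=a_j+c_{j+1}\oW(h_{j+1})-c_j\oW(x_{j+1})+\e\big[A+r\oW-s_jW\big](x_{j+1}).
\end{aligned}
\end{equation}

\begin{lem}\label{euler}
Let $K'\le K$ with $K'<\bar k$. Then $s_j-s^*(k_j)$, $h_j-h^*(k_j)$ and $a_j-a^*(k_j)$ are $O(\e)$, uniformly over $0<k_j\le K'$. If $\beta\le0$, the $s_j$ are bounded, and the last two differences tend to zero uniformly over $1\le j\le n$.
\end{lem}

\begin{proof}
Suppose that $s_j$ is within a small fixed distance of $s^*(k_j)$. By (\ref{chi}), $x_{j+1}$ then lies in a fixed compact subset of $(0,H)$, and
\[
\theta(x_{j+1})=\frac{r+c'(k_j)}{s_j-c_j}+O(\e),\qquad s_{j+1}=s_j+\e\big[r-s_j\theta(x_{j+1})\big]+O(\e^2).
\]
This is an Euler scheme for (\ref{intro}). The discrete Gronwall lemma gives the estimates for $s_j$ and $h_j$. The one for $a_j$ follows from
\begin{equation}\label{aj}
a_{j+1}-a_j=\e\big[A+(r+c'(k_j))\oW(h_{j+1})-(s_j-c_j)W(h_{j+1})\big]+O(\e^2).
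\end{equation}

Now let $\beta\le0$ and $K\ge\bar k$. Given a small $\delta>0$, choose $K'\in(\bar k/2,\bar k)$ with $y(K')<\delta$. For small $\e$, the inequality $s_j\le c_j+\delta$ holds at $j=\lfloor K'/\e\rfloor$. We claim that it persists.

Indeed, $W$ is convex by Remark \ref{suff}, so $\chi_j\ge r/\theta+c_j$. Hence $s_j\le c_j+\delta$ implies $h_{j+1}\le C(\delta+\e)$. On $[x_{j+1},h_{j+1}]$ we have $W\le W'/\theta(h_{j+1})$, so (\ref{rec}) gives
\[
s_{j+1}\le\max\{s_j,\ r/\theta(h_{j+1})\}.
\]
The second entry is $O(\delta+\e)$, hence less than $c_j$. This proves the claim. Beyond $K'$ both $h_j$ and $h^*$ are therefore $O(\delta+\e)$, and we conclude by (\ref{aj}).
\end{proof}

Let $U_j(q)$ and $V_j(q)$ denote the utility of the sellers and the cost of the investor, when $j$ lots remain and an order is about to be posted. For $j=0$ these are $U_0$ and $V_0=0$.

\begin{thm}\label{game}
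Assume {\rm(H1)}, {\rm(H2)}, and either {\rm(H3)} or $\beta\le0$. For all sufficiently small $\e$ the game has a unique subgame perfect equilibrium. With $j$ lots left, the investor names the depth $q\vee h_j$. As $\e\to0$,
\[
\max_{1\le j\le n}\ \sup_{q\ge0}\Big\{|h_j-h^*(k_j)|+|U_j(q)-U^*(q,k_j)|+|V_j(q)-V^*(q,k_j)|\Big\}\to0 .
\]
Under {\rm(H3)} this quantity is $O(\e)$.
\end{thm}

\begin{proof}
{\it Step 1.} For small $\e$, Lemma \ref{euler} gives $h_j\le H$ for $j\ge1$. We also have
\begin{equation}\label{conv}
c_{j+1}W(x+\e)-2c_jW(x)+c_{j-1}W(x-\e)>0,\qquad x\ge h_j,\quad 1\le j<n .
\end{equation}
To see this, note that the second derivative of $t\mapsto c(k_j+t)W(x+t)$ is $\Psi_q(x+t,k_j+t)$. If $\beta\le0$, it is positive by Remark \ref{suff}. Under (H3), continuity gives $\delta>0$ such that $\Psi_q>0$ for $q\ge h^*(k)-\delta$, and we use Lemma \ref{euler}.

{\it Step 2.} Using right derivatives, put
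\[
f_j(x):=c_{j+1}W(x+\e)-c_jW(x)+\e U_j'(x),\qquad R_j:=V_j+c_j\oW .
\]
We prove the following statements by induction on $j$.

(a) Every subgame with $j$ lots has a unique equilibrium, namely the one stated. The functions $U_j$ and $V_j$ are continuous and piecewise $C^1$.

(b) On $[0,h_j]$ we have $U_j=A+r\oW-s_jW$ and $R_j=a_j$. The function $R_j$ is non-decreasing.

(c) If $j<n$, then $x_{j+1}<h_j$. Moreover $f_j<0$ on $(0,x_{j+1})$ and $f_j>0$ on $(x_{j+1},\infty)$.

Observe that (b) gives $f_j=\e W'(\chi_j-s_j)$ on $[0,h_j)$. For $j=0$, (a) and (b) are clear. Statement (c) holds because $\chi_0$ is increasing on $[0,H]$, and $\chi_0\ge(r+c'(0))/\theta>s_0$ beyond $h^*(0)$.

Assume the statements for $j-1$. With $j$ lots left, the play after the fill and the fill price are determined by (a), whatever the history. By Lemma \ref{scale}(ii), naming the depth $x+\e$ costs $F(x)-c_j\oW(q)$, where
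\[
F(x):=c_j\oW(x+\e)+V_{j-1}(x)+\e U_{j-1}(x),\qquad F'=R_{j-1}'+f_{j-1}.
\]
By (b) and (c), $F$ is strictly decreasing on $[0,x_j]$ and strictly increasing afterwards. The unique best choice is thus $q\vee h_j$. It gives $R_j(q)=F((q-\e)\vee x_j)$, and $U_j(q)=U_{j-1}(q-\e)$ for $q\ge h_j$. For $q\le h_j$,
\[
U_j(q)=A+\big(U_{j-1}(x_j)-A\big)\hP(T_{h_j}<\tau_0)-r\E[T_{h_j}\wedge\tau_0]=A+r\oW(q)-s_jW(q),
\]
by Lemma \ref{scale}(ii) and (\ref{rec}). This proves (a) and (b).

For (c), first let $x\ge h_j$. Then $f_j(x)-f_{j-1}(x-\e)$ is the left side of (\ref{conv}), so $f_j(x)>0$. Next, since $\theta$ is decreasing and $s_{j-1}>0$,
\begin{align*}
s_jW'(h_j)&=\theta(h_j)\Big[s_{j-1}W(x_j)+r\int_{x_j}^{h_j}W(x)\,dx\Big]\\
&\le s_{j-1}W'(x_j)+r\big[W(h_j)-W(x_j)\big].
\end{align*}
This says that $U_j'(h_j-)\ge U_{j-1}'(x_j)=U_j'(h_j)$. Hence $f_j(h_j-)\ge f_j(h_j)>0$, that is, $\chi_j(h_j)>s_j$. As $\chi_j$ is strictly increasing on $[0,h_j]$, (c) follows.

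{\it Step 3.} Fix $j$ and $q$, and let $z:=q-k_j$. Let $i\le j$ be the largest index with $z+k_i<h_i$. The investor buys $j-i$ lots at once, and so
\begin{gather*}
U_j(q)=A+r\oW(z+k_i)-s_iW(z+k_i),\\
V_j(q)=a_i-c_i\oW(z+k_i)+(k_j-k_i)U_j(q).
\end{gather*}
These are the discrete forms of (\ref{U}) and (\ref{V}), and they agree with them exactly for $z\ge H$. Since $h^*(k)-k$ decreases at least at unit rate,
\[
|k_i-k_j\wedge\kappa(z)|\le\e+\max_{l\ge1}|h_l-h^*(k_l)| .
\]
The estimates for $z<H$ now follow from Lemma \ref{euler}. In the case $K\ge\bar k$, if $k_i$ exceeds the number $K'$ of that proof, then $z+k_i=O(\delta+\e)$, and only the boundedness of $s_i$ is needed.
\end{proof}

\begin{rem}
Theorem \ref{main} shows that, under (H3), the right to cancel has no value at the limiting prices. We do not treat the game in which lots of positive size can be cancelled. Nor do we exclude equilibria of the continuous problem that are not of barrier type.
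\end{rem}

\section{Orders of Unobserved Size}\label{s7}

Suppose now that the sellers see the trades of the investor, but know only that her order is at most $K$. If she follows a strictly decreasing barrier $h$, a purchase on the barrier reveals her unfilled quantity. Let $k^h$ be the inverse of $h$, extended by $K$ on the left and by $0$ on the right. After any purchase that leaves the depth at $q$, the sellers believe that $k^h(q)$ shares remain, whatever they believed before. They therefore charge
\begin{equation}\label{Pq}
P(q):=U^h(q,k^h(q))=A+r\oW(q)-s(k^h(q))W(q).
\end{equation}
The full price $X+P(Q)$ has the form $U(X,Q)$ of \cite{MWZ}. Suppose that the initial depth is at most $h(K)$ and that the investor follows $h$. Then all purchases occur on the barrier, the beliefs are correct, and each share is bought at the true utility $U^h(Q_t,K_t)$. We thus obtain a separating equilibrium, for any prior, provided that no investor wishes to deviate.

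As in the signalling models of \cite{Mai,Ril}, we look for a differential equation in which the largest type satisfies the first order condition of public information.

\begin{thm}\label{private}
Assume {\rm(H1)}, {\rm(H2)} and $K<\bar k$. There is a strictly decreasing barrier $h>h^*$ whose strategy minimizes $J^P$ from every state $(q,k)$, where $P$ is given by {\rm(\ref{Pq})}.
\end{thm}

\begin{proof}
{\it Step 1.} We construct $k$ and $s$ as functions of the depth $q$, from the system
\begin{equation}\label{sys}
\begin{gathered}
\frac{dk}{dq}=-\frac\Delta\Gamma,\qquad \frac{ds}{dq}=\Delta,\\
\Delta:=r+c'(k)-(s-c(k))\theta(q),\qquad \Gamma:=s\theta(q)-r .
\end{gathered}
\end{equation}
Start at $q=d$ with $k=K$ and $s=c(K)+(r+c'(K))/\theta(d)$. Then $\Delta=0$ and $\Gamma>0$ initially. We take $d\in[h^*(K),d_1]$, where $d_1$ is the value for which the initial $s$ equals $r/\Phi$. We stop when $k=0$ or $s=r/\Phi$.

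At any zero of $\Delta$ we have $d\Delta/dq=-(s-c)\theta'>0$. Hence $\Delta>0$ for $q>d$. Next, $\Gamma+\Delta\ge c'(0)$, and $\Gamma$ is Lipschitz on bounded intervals. If $\Gamma$ tended to zero at a finite point, $\int\Delta/\Gamma\,dq$ would diverge, which is impossible while $k\ge0$. So $\Gamma$ stays positive. Finally, $\Delta\ge r+c'(0)-r\theta/\Phi\ge c'(0)/2$ for large $q$. The solution therefore stops at a finite depth.

Consider the set of $d$ for which it stops with $s<r/\Phi$, and the set for which it stops with $k>0$. They are disjoint. They are relatively open, by continuous dependence and the strict monotonicity of $k$ and $s$. The second contains $d_1$. To see that the first contains $h^*(K)$, note that for $k<K$,
\begin{equation}\label{comp}
\frac{ds}{dk}=r-s\theta(q)>r-s\,\frac{r+c'}{s-c}.
\end{equation}
For $d=h^*(K)$ we have $s=s^*$ at $K$. Comparison with (\ref{intro}) then gives $s<s^*\le r/\Phi$ for $k<K$.

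By connectedness, some $d$ belongs to neither set. For this $d$, the values $k=0$ and $s=r/\Phi$ are reached together. Let $h$ be the inverse of $q\mapsto k$. It is a strictly decreasing barrier, and $s$ solves (\ref{s}). Using (\ref{comp}) forward from $k=0$, we get $s>s^*$ on $(0,K]$. Since $\Delta\ge0$, with strict inequality at $k=0$, this gives $h>h^*$.

{\it Step 2.} Put $g(q,k):=c'(k)W(q)+c(k)W'(q)$, which is increasing in $k$. By (\ref{sys}),
\[
P'(q)=-g(q,k^h(q))\quad\mbox{on }(h(K),h(0)).
\]
On $(0,h(K))$ we have $P'\le-g(\cdot,K)$, because $\Delta=0$ at $h(K)$ and $\theta$ is decreasing. Beyond $h(0)$ we have $P=U_0$. At $h(0)$ the derivative $P'$ jumps upward, by the product of $\Delta$ and $W$.

Let $\phi(q,k):=\cD v(q,k)$ for $q\le h(k)$, and $\phi(q,k):=P(q)$ for $q\ge h(k)$. This function is continuous, and
\begin{equation}\label{phi}
\phi_q(q,k)=-g(q,k\wedge k^h(q)),\qquad 0<q<h(0).
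\end{equation}
So $P-\phi$ is non-increasing below the barrier and zero on it. Hence $\phi\le P$. By Lemma \ref{lemV}, the cost $V$ of the barrier strategy is given by $\hat V(z,k)=\int_0^k\hat\phi(z,t)\,dt$. Thus $\cD V=\phi\le P$. Above the barrier,
\[
\hat V_z=\hat v_z(z,\kappa)+P(z+k)-P(z+\kappa).
\]
Since $\kappa$ is Lipschitz, $V$ has the regularity required in Lemma \ref{verif}.

{\it Step 3.} Fix $z>b(K)$ with $z\ne b(0)$, and let $m(k):=\cL\hat V(z,k)+c(k)$ for $k>\kappa$. If $z<b(0)$, then $\hat v_{zk}(z,\kappa)=P'(z+\kappa)$; otherwise $\kappa'=0$. In both cases
\[
\hat V_{zz}=\hat v_{zz}(z,\kappa)+P'(z+k)-P'(z+\kappa),
\]
and so $m(\kappa+)=0$. Write $q=z+k$. The function $m$ jumps upward when $q$ crosses $h(0)$. Elsewhere $m'(k)=\cL\phi(q,k)+c'(k)$, and we show that this is non-negative.

Suppose that $h(k)<q<h(0)$, and let $t:=k^h(q)<k$. The function $\phi(\cdot,k)-\cD v(\cdot,t)$ vanishes at $q$. By (\ref{phi}), it is non-increasing on $(-\infty,q)$ and non-decreasing on $(q,h(0))$. Hence
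\[
\cL\phi(q,k)\ge\cL\cD v(q,t)=-c'(t)\ge-c'(k).
\]

Suppose that $q>h(0)$. Since $h(0)>h^*(0)$, we have $\phi(\cdot,k)=\phi_0$ on $[h(0),\infty)$. On $(0,h(0))$ we have $\phi_q\le-c'(0)W\le\phi_0'$. Thus $\phi(\cdot,k)\ge\phi_0$ everywhere, and Lemma \ref{last} gives $\cL\phi(q,k)\ge\cL\phi_0(q)\ge-c'(k)$.

Therefore $m\ge0$, and Lemma \ref{verif} completes the proof.
\end{proof}

\section{Description of the Price Impact}\label{s8}

We return to a public order, and take $c(k)=\gamma k$ with $\gamma>0$. Equation (\ref{intro}) then describes an orbit of the linear system $\dot k=s-\gamma k$, $\dot s=-\gamma(s+rk)$. With $\omega:=\sqrt{r\gamma}$, the graph of $s^*$ is an arc of the spiral
\[
k=\frac r{\Phi\omega}e^{-\gamma t}\sin\omega t,\qquad s=\frac r\Phi e^{-\gamma t}\cos\omega t .
\]
The arc ends when $s=\gamma k$, which gives
\begin{equation}\label{kbar}
\bar k=\frac{r}{\Phi\sqrt{\gamma(r+\gamma)}}\exp\Big(-\sqrt{\gamma/r}\,\arctan\sqrt{r/\gamma}\Big).
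\end{equation}

For comparison, let the same order belong to many small buyers who take the price process as given. For $k<k^e:=r/(\Phi\gamma)$ define
\begin{gather*}
s^e(k):=\frac r\Phi-\gamma k,\qquad \theta(h^e(k))=\frac{r+\gamma}{s^e(k)},\\
e(k):=A+\min_q\big\{(r+\gamma)\oW(q)-s^e(k)W(q)\big\}.
\end{gather*}
For $K<k^e$ the function $h^e$ is a barrier, and $s^e$ is the corresponding solution of (\ref{s}).

\begin{prop}\label{taker}
Let $K<k^e$. Start the strategy of $h^e$ from $(0,K)$, and let $S_t:=U^{h^e}(Q_t,K_t)$. With the process $S$ held fixed, this strategy minimizes $\E\{\int S_t\,d\pi_t+\gamma\int(K-\pi_t)\,dt\}$ over all admissible $\pi$. The minimum is $Ke(K)$.
\end{prop}

\begin{proof}
Let $M(q,k):=e(k)-\gamma\oW(q)$. Then $M\le U^{h^e}$ below the barrier, with equality on it. Since $e'=\gamma W(h^e)$, we also have $\cD M=0$ on the barrier. Put $M_t:=M(Q_t,K_t)$ up to the completion time $\zeta$, and $M_t:=\phi_0(Q_t)$ afterwards. The two definitions agree at $\zeta$, because $h^e(0)=h^*(0)$.

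Then $M_t\le S_t$. By It\^o's formula and Lemma \ref{last}, $M_t+\gamma t$ is a martingale up to $\zeta$ and a submartingale afterwards. Hence $\E[S_\tau+\gamma\tau]\ge e(K)$ for every stopping time $\tau$ of finite mean. Equality holds at the purchase times of the barrier strategy. Apply this to $\tau_x:=\inf\{t:\pi_t>x\}$, and integrate over $x\in(0,K)$.
\end{proof}

We measure the {\it price impact} by the cost per share from an empty book, delay included, in excess of that of an infinitesimal order. Since $(a^*)'(0)=e(0)$, the impacts of the investor and of the price takers are
\[
I(K):=\frac{a^*(K)}K-e(0),\qquad I^e(K):=e(K)-e(0).
\]

\begin{thm}\label{impact}
Assume {\rm(H1)}, and let $c(k)=\gamma k$.

{\rm(i)} We have $\bar k<k^e$, and $h^*<h^e$ on $(0,\bar k)$. As $\gamma\to0$, $\Phi\bar k\sim\sqrt{\Phi k^e}$.

{\rm(ii)} Fix any $K>0$. Then {\rm(H3)} holds for all small $\gamma$, and
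\begin{align*}
\lim_{\gamma\to0}I(K)&=\frac r{\mu\Phi}\,\frac1K\int_0^K\log\Big(1+2\Phi k+\frac{\Phi^2k^2}2\Big)dk,\\
\lim_{\gamma\to0}I^e(K)&=\frac r{\mu\Phi}\log(1+\Phi K).
\end{align*}
The first limit exceeds the second, and their ratio tends to $2$ as $K\to\infty$.
\end{thm}

\begin{proof}
(i) By (\ref{y}), $y(k)\le r/\Phi-2\gamma k<s^e(k)$ for $k>0$. This gives the two inequalities. The asymptotic relation follows from (\ref{kbar}).

(ii) By (\ref{kbar}), $K<\bar k$ for small $\gamma$. By (\ref{y}), uniformly on $[0,K]$,
\begin{equation}\label{eta}
\eta_\gamma(k):=\frac{r/\Phi-y(k)}\gamma\ \longrightarrow\ 2k+\frac{\Phi k^2}2 .
\end{equation}
In particular $\theta(h^*(K))\to\Phi$, so $h^*(K)\to\infty$. Letting $q\to\infty$ in (\ref{ric}) and using $\psi(\Phi)=0$, we get $W''/W\to\Phi^2$. Thus, for large $q$, we have $W''(q)>0$ and $W'(q)=\max_{[0,q]}W'$. Since $\Psi=\gamma(2W+kW')$, this proves (H3).

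For $\eta\ge0$ let $G_\gamma(\eta):=\min_q\{U_0+\gamma\oW+\gamma\eta W\}(q)$. Then $(a^*)'(k)=G_\gamma(\eta_\gamma(k))$ and $e(k)=G_\gamma(k)$. Define $q_\gamma$ by $\gamma W(q_\gamma)=1$. By Lemma \ref{scale}(iii) and the exponential growth of $W$,
\[
\{U_0+\gamma\oW+\gamma\eta W\}(q_\gamma+x)-U_0(q_\gamma)\ \longrightarrow\ -\frac{rx}\mu+\Big(\frac1\Phi+\eta\Big)e^{\Phi x},
\]
locally uniformly in $(x,\eta)$. The functions on the left first decrease and then increase, and the limit has a unique minimizer. Hence the minima converge, and
\[
G_\gamma(\eta)-G_\gamma(0)\ \longrightarrow\ \frac r{\mu\Phi}\log(1+\Phi\eta)
\]
locally uniformly. Together with (\ref{eta}), this gives the two limits, and the limit of their ratio is then clear.

It remains to compare them. Multiply both by $K$ and differentiate. With $x=\Phi K$, it suffices to show that
\[
\log(1+2x+x^2/2)>\log(1+x)+\frac x{1+x},\qquad x>0 .
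\]
Both sides vanish at $0$. Their derivatives are $(2+x)/(1+2x+x^2/2)$ and $(2+x)/(1+x)^2$, and the first is the larger.
\end{proof}

\begin{rem}
The two barriers differ because of the term $c(k)$ in $\theta(h^*)=(r+c')/(s^*-c)$. An early purchase makes the book run empty more often. Other buyers are then sent to the fringe, and more of the arriving supply is left for the rest of the order. A price taker ignores this gain, whereas the large investor pursues it at every stage. The sellers foresee her haste and raise their quotes. In the limit of Theorem \ref{impact}(ii), this makes her worse off than if she had no market power.
\end{rem}

\end{document}
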